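\documentclass[a4paper,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Skewness and sharp step sizes for split variational inequality problems in semi-inner product spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The algorithm of Kazmi and Furkan for systems of split variational inequality problems couples two spaces through a generalized adjoint $A^+$ with step $\rho$. If its four retracted forward mappings are $\theta$-contractions, their analysis allows $m=\rho\|A\|^2$ to be of order $1-\theta$. We show that, for every pair of real reflexive, smooth, strictly convex spaces of dimension at least three and for $\frac12\le\theta<1$, the largest $m\le1$ that guarantees convergence is
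$$\min\{(1-\theta)^{1/3},\ (1-\theta)/s^2\}$$
up to absolute constants, where $s$ is the larger skewness of the two spaces. The divergent examples rest on a linear, dimension-free stability estimate for the classical theorem that symmetric orthogonality characterizes inner product spaces of dimension at least three. We also find the exact threshold in Hilbert spaces of dimension at least two, and the exact threshold valid in all the spaces considered at once.

\section{Preliminaries}

Throughout, $E,E_1,E_2$ are real reflexive, smooth and strictly convex Banach spaces. The normalized duality mapping $J:E\to E^*$ is then a bijection and is the gradient of $\frac12\|\cdot\|^2$. The semi-inner product \cite{lumer,giles} is $[x,y]=\langle x,Jy\rangle$. It is linear in $x$, and $[x,ty]=t[x,y]$ for all real $t$. Subspaces inherit it.

\begin{definition}{\rm\cite{pap}} The generalized adjoint of a bounded linear operator $A:E_1\to E_2$ is the mapping $A^+=J_1^{-1}A^*J_2$. It is determined by the identity $[Ax,w]=[x,A^+w]$.
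\end{definition}

Although $A^+$ need not be additive, we have $A^+(tw)=(tA)^+w=tA^+w$ and $\sup_{\|w\|\le1}\|A^+w\|=\|A\|$.

\begin{definition} With $x,y$ ranging over the unit sphere of $E$, put
\begin{align*}
s(E)&=\sup\big|[x,y]-[y,x]\big|,\\
\sigma(E)&=\sup\big\{|[x,y]|:[y,x]=0\big\},\\
\nu(E)&=\sup\sqrt{\max\{0,-[x,y][y,x]\}}.
\end{align*}
\end{definition}

The number $s(E)\in[0,2]$ is the \emph{skewness} of Fitzpatrick and Reznick \cite{fr}. It vanishes exactly for Hilbert spaces. The number $\sigma(E)$ measures the asymmetry of Birkhoff orthogonality, as studied by Chmieli\'nski and W\'ojcik \cite{cw}. The number $\nu(E)$ detects only those pairs for which $[x,y]$ and $[y,x]$ have opposite signs.

\begin{example}{\rm\cite{fr}}\label{ex} If $E$ is $l^p$ or $L^p[0,1]$, $1<p<\infty$, then
$$s(E)=2\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}.$$
This lies between two absolute positive multiples of $|p-2|/p$.
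\end{example}

We need three classical facts.

\begin{proposition}\label{cl}
\begin{enumerate}
\item[{\rm(i)}] {\rm(Auerbach's lemma)} Every finite-dimensional subspace of $E$ has a basis with $[e_i,e_j]=\delta_{ij}$.
\item[{\rm(ii)}] {\rm\cite{kak}} A norm on $\mathbb R^3$ is Euclidean if every plane through the origin is the range of a linear projection of norm one.
\item[{\rm(iii)}] {\rm\cite[Theorem 25.7]{rock}} If differentiable convex functions converge pointwise on an open convex subset of $\mathbb R^d$ to a differentiable function, then their gradients converge to its gradient, uniformly on compact subsets.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{exp} For all $x,y\in E$,
$$\Big|\|x+y\|^2-\|x\|^2-2[x,y]-\|y\|^2\Big|\le s(E)\,\|y\|\,\big(\|x\|+\|x+y\|\big).$$
\end{lemma}

\begin{proof} We have $\|x+y\|^2-\|x\|^2=2\int_0^1[y,x+ty]\,dt$. The integrand differs from $[x+ty,y]=[x,y]+t\|y\|^2$ by at most $s(E)\|y\|\|x+ty\|$. Finally, $2\int_0^1\|x+ty\|\,dt\le\|x\|+\|x+y\|$ by convexity.
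\end{proof}

For $i=1,2$, let $C_i\subset E_i$ be a nonempty closed convex set with a sunny nonexpansive retraction $Q_{C_i}:E_i\to C_i$. A linear projection of norm at most one is an example of such a retraction. Let $A:E_1\to E_2$ be bounded and linear. Let $F,G:E_1\to E_1$ and $f,g:E_2\to E_2$ be Lipschitz continuous and strongly monotone, where $F$ is $\alpha$-strongly monotone if $[Fx-Fy,x-y]\ge\alpha\|x-y\|^2$ with $\alpha>0$. We take these mappings to be defined everywhere because the iterates below may leave the sets $C_i$.

Given $\lambda,\gamma>0$, the system of split variational inequality problems (SSpVIP) of Kazmi and Furkan \cite{kf} asks for $x,y\in C_1$ with $Ax,Ay\in C_2$ such that, for all $z_1\in C_1$ and $z_2\in C_2$,
\begin{equation}\label{P}
\begin{aligned}
{}[\lambda Fy+x-y,z_1-x]&\ge0,&\qquad[\gamma fAy+Ax-Ay,z_2-Ax]&\ge0,\\
[\lambda Gx+y-x,z_1-y]&\ge0,&[\gamma gAx+Ay-Ax,z_2-Ay]&\ge0.
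\end{aligned}
\end{equation}
In Hilbert spaces, the case $F=G$, $f=g$, $x=y$ is the problem of Censor, Gibali and Reich \cite{cgr}. Their method accepts any coupling step $\rho<1/\|A\|^2$. By contrast, the range of $\rho$ in \cite[Theorem 3.1]{kf} shrinks to zero as the problem becomes ill-conditioned. We know of no published result that decides whether this loss is necessary.

In this paper we determine how much of the loss is necessary. Theorem \ref{main} gives the threshold up to absolute constants in every pair of spaces of dimension at least three. Theorem \ref{univ} gives the exact threshold when nothing is known about the spaces, and Theorem \ref{hil} gives it in Hilbert spaces. These results are stated in terms of Lipschitz bounds for the mappings that the algorithm applies. Corollary \ref{lit} treats the condition of \cite{kf} exactly as it is written there.

The convergence proof uses $s(E)$, whereas the divergent examples use $\nu(E)$ and $\sigma(E)$. Theorem \ref{stab} closes this gap by showing that the three numbers are comparable when $\dim E\ge3$. Its qualitative form, that $\sigma(E)=0$ forces an inner product, is due to Birkhoff, James and Day \cite{bir,james,day}. The closest earlier work known to us is that of Gruber \cite{gru}, who proved finite-dimensional stability versions of such characterizations in terms of the distance to a Euclidean norm. Our estimate controls the derivative of the norm, is linear, and does not depend on the dimension. Its proof linearizes Blaschke's argument with parallel sections \cite{bla} in Minty's coordinates \cite{minty}. The weighted norm in Theorem \ref{hil} is an instance of the scaling method of robust control \cite{doyle}.

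\section{Iterative Algorithms}

Put
$$S_1=Q_{C_1}(I-\lambda F),\qquad S_2=Q_{C_1}(I-\lambda G),$$
$$T_1=Q_{C_2}(I-\gamma f),\qquad T_2=Q_{C_2}(I-\gamma g).$$
As noted in \cite{kf}, a pair $(x^*,y^*)$ solves \eqref{P} exactly when
$$x^*=S_1y^*,\quad y^*=S_2x^*,\quad Ax^*=T_1Ay^*,\quad Ay^*=T_2Ax^*.$$
For $\rho>0$ define
$$\Phi_i(x)=S_ix+\rho A^+(T_iAx-AS_ix),\qquad i=1,2.$$
A \emph{relaxation sequence} is a sequence $\{\omega_n\}\subset(0,1)$ with $\sum\omega_n=\infty$.

\medskip
\noindent{\bf Iterative Algorithm 2.1} \cite{kf}{\bf.} Starting from $(x^0,y^0)\in C_1\times C_1$, set
$$x^{n+1}=(1-\omega_n)x^n+\omega_n\Phi_1(y^n),\qquad y^{n+1}=(1-\omega_n)y^n+\omega_n\Phi_2(x^n).$$

Let $\theta_1,\theta_2,\theta_3,\theta_4$ be Lipschitz bounds for $S_1,S_2,T_1,T_2$, and let $m=\rho\|A\|^2$. The proof of \cite[Theorem 3.1]{kf} gives convergence when a solution exists and
\begin{equation}\label{KF}
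k_i:=\theta_i+m(\theta_i+\theta_{i+2})<1,\qquad i=1,2.
\end{equation}
Suppose that $E_i$ has constant of smoothness $c_i$, so that $\|x+y\|^2\le\|x\|^2+2[y,x]+c_i\|y\|^2$. If $F$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, one may take
\begin{equation}\label{th}
\theta_1=\sqrt{1-2\lambda\alpha+c_1\lambda^2\beta^2},
\end{equation}
and similarly for $\theta_2,\theta_3,\theta_4$. Condition (3.1) of \cite{kf}, with its parameters $p_i$ understood to be positive, is \eqref{KF} for these values. When all four bounds equal $\theta$, condition \eqref{KF} reads $\theta(1+2m)<1$.

For comparison, we also consider the method of \cite{cgr} with $A^+$ in place of $A^*$. It seeks $x^*$ with $x^*=Sx^*$ and $Ax^*=TAx^*$, for given $S:E_1\to E_1$ and $T:E_2\to E_2$.

\medskip
\noindent{\bf Iterative Algorithm 2.2.} Starting from $x^0\in E_1$, set
$$x^{n+1}=S\big(x^n+\rho A^+(TAx^n-Ax^n)\big).$$

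\begin{definition} Let $0<\theta<1$ and $m>0$. An instance of type $(\theta,m)$ is a solvable problem \eqref{P} together with a step $\rho$, such that $S_1,S_2,T_1,T_2$ are $\theta$-Lipschitz and $\rho\|A\|^2\le m$. The instance is
\begin{enumerate}
\item[{\rm(1)}] convergent if Algorithm 2.1 converges strongly to the solution for every starting pair and every relaxation sequence;
\item[{\rm(2)}] divergent if there is a starting pair in $C_1\times C_1$ from which $\|x^n\|+\|y^n\|\to\infty$ for every relaxation sequence.
\end{enumerate}
\end{definition}

The solution is unique, since $S_1S_2$ is a contraction. In all our divergent instances, $C_1,C_2$ are subspaces, $F,G,f,g$ are linear, and the solution is $(0,0)$.

\begin{lemma}\label{red} Let $\rho\|A\|^2\le m$ and $L>0$. For $a\in E_1$ and $b\in E_2$ write
\begin{equation}\label{z}
z=z(a,b)=a+\rho A^+(b-Aa).
\end{equation}
\begin{enumerate}
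\item[{\rm(i)}] Suppose that $V$ is an equivalent norm on $E_1$ and that $V(z(a,b))\le LV(x)$ whenever $\|a\|\le\|x\|$ and $\|b\|\le\|Ax\|$. If $\theta L<1$, every instance of type $(\theta,m)$ with these $A,\rho$ is convergent.
\item[{\rm(ii)}] Suppose that $Az\ne0$, $\|z\|\ge L\|a\|$ and $\|Az\|\ge L\|b\|$ for some $a,b$. If $\theta L>1$, there is a divergent instance of type $(\theta,m)$.
\end{enumerate}
\end{lemma}

\begin{proof} (i) We have $\Phi_1(y)-x^*=z(S_1y-S_1y^*,\,T_1Ay-T_1Ay^*)$. By homogeneity, $V(\Phi_1(y)-x^*)\le\theta LV(y-y^*)$. In the same way, $V(\Phi_2(x)-y^*)\le\theta LV(x-x^*)$. Step $n$ therefore multiplies $V(x^n-x^*)+V(y^n-y^*)$ by at most $1-\omega_n(1-\theta L)$. The product of these factors tends to zero.

(ii) The linear operators
$$Sx=\theta L\frac{[x,z]}{\|z\|^2}\,a,\qquad Tw=\theta L\frac{[w,Az]}{\|Az\|^2}\,b$$
have norm at most $\theta$. Take $C_i=E_i$, $\lambda=\gamma=1$, $F=G=I-S$ and $f=g=I-T$. These mappings are $(1-\theta)$-strongly monotone, and $\Phi_i(tz)=\theta L\,tz$ for real $t$. From $x^0=y^0=z$ we obtain $x^n=y^n=\prod_{j<n}(1+\omega_j(\theta L-1))\,z$, whose norm tends to infinity.
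\end{proof}

Replacing $(A,b,\rho)$ by $(tA,tb,\rho/t^2)$ with $t>0$ changes neither \eqref{z} nor the conditions of the lemma. We may therefore normalize $\rho$ when checking them.

\section{Main Results}

We begin with the stability estimate. On $\mathbb R^3$, the Euclidean product and norm are written $z\cdot z'$ and $|z|$.

\begin{lemma}\label{lin} Let $h\in C^1(\mathbb R^3)$ satisfy $h(tz)=t^2h(z)$ for all real $t$. Put $D=\nabla h$ and
$$\Omega(z,z')=z'\cdot Dz-z\cdot Dz'.$$
If $|\Omega(z,z')|\le\epsilon$ for all orthonormal pairs, then $|\Omega(z,z')|\le100\,\epsilon\,|z||z'|$ for all $z,z'$.
\end{lemma}

\begin{proof} Fix a unit vector $y$ and numbers $a=\cos\phi$, $b=\sin\phi$. Let $u$ run with unit speed around the unit circle of $y^\perp$. Its velocity $n$ is orthogonal to the three unit vectors $y$, $u$ and $z=ay+bu$. The derivative of
$$h(ay+bu)-ab\,u\cdot Dy-b^2h(u)$$
along this motion is
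$$b\,n\cdot(Dz-aDy-bDu)=b\big(\Omega(z,n)-a\Omega(y,n)-b\Omega(u,n)\big),$$
which is at most $3\epsilon$ in absolute value. Integrate over a half circle from $-u$ to $u$. Since $h$ is even, we get
\begin{equation}\label{half}
|h(ay+bu)-h(ay-bu)-2ab\,u\cdot Dy|\le3\pi\epsilon
\end{equation}
for every orthonormal pair $y,u$.

Now fix a plane through the origin, parametrize its unit circle by arc length as $e(t)$, and put $H(t)=h(e(t))$. Taking $y=e(t)$ and $u=e'(t)$ in \eqref{half} gives
\begin{equation}\label{four}
|H(t+\phi)-H(t-\phi)-H'(t)\sin2\phi|\le3\pi\epsilon .
\end{equation}
Write $H=q+r$, where $q$ is the part of the Fourier series of $H$ in the span of $1,\cos2t,\sin2t$. The left side of \eqref{four} vanishes for $q$, so \eqref{four} holds for $r$. Multiply the expression inside the absolute value by $\sin2\phi$ and average over $\phi$. The first two terms contribute zero. Hence $\frac12|r'(t)|\le3\pi\epsilon\cdot\frac2\pi$, that is, $|r'|\le12\epsilon$. Since $r$ has mean zero and period $\pi$, we also have $|r|\le6\pi\epsilon$.

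For $z,z'$ in this plane, $\Omega(z,z')$ depends only on the restriction of $h$ to the plane. The $2$-homogeneous extension of $q$ is a quadratic form, so it contributes nothing to $\Omega$. The extension of $r$ has gradient $2re+r'e'$ at $e(t)$, of length at most $12(\pi+1)\epsilon\le50\epsilon$. This proves the bound for unit vectors, and the general case follows by homogeneity.
\end{proof}

\begin{theorem}\label{stab} There is an absolute constant $K$ such that, whenever $\dim E\ge3$,
$$\nu(E)\le\sigma(E)\le s(E)\le K\nu(E).$$
\end{theorem}

\begin{proof} The middle inequality is immediate. For the first, let $x,y$ be unit vectors with $[x,y][y,x]=-\delta^2$ and $\delta>0$. After exchanging them and changing a sign if necessary, $[x,y]\ge\delta$ and $[y,x]<0$. Then $\|x+ty\|$ is minimized at some $t>0$. The vector $x'=x+ty$ satisfies $[y,x']=0$, $\|x'\|\le1$ and $[x',y]\ge\delta$. Thus $\sigma(E)\ge\delta$.

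Any two vectors lie in a three-dimensional subspace, so it suffices to prove the last inequality when $\dim E=3$. Write $s=s(E)$ and $\nu=\nu(E)$. Identify $E$ and $E^*$ with $\mathbb R^3$ by means of a basis from Proposition \ref{cl}(i) and its dual basis. Then
\begin{equation}\label{auer}
\max_i|x_i|\le\|x\|\le\sum_i|x_i|,\qquad x_i=[x,e_i],\qquad(Jx)_i=[e_i,x].
\end{equation}

\emph{Step 1. If $s\le1/1800$, then $s\le450\nu$.}

By \eqref{auer}, $|Jx-x|\le\sqrt3\,s\|x\|\le3s|x|$. Consider
$$\psi(p)=\max_x\big\{p\cdot x-\tfrac12|x|^2-\tfrac12\|x\|^2\big\}.$$
This is the conjugate of a strongly convex function, so it is $C^1$, and $\nabla\psi(p)$ is the unique $x$ with $x+Jx=p$. It is also even and $2$-homogeneous. Put $h(z)=\frac12|z|^2-\frac12\psi(2z)$ and $D=\nabla h$. Then $z=\frac12(x+Jx)$ is a bijective change of variables, and
$$x=z-Dz,\qquad Jx=z+Dz.$$
From $|Dz|\le\frac32s|x|$ we get $|z|\ge\frac34|x|$, and hence $|Dz|\le2s|z|$. Moreover $\|x\|^2=x\cdot Jx=|z|^2-|Dz|^2$, so
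\begin{equation}\label{comp}
\|x\|^2\le|z|^2\le\tfrac98\|x\|^2.
\end{equation}

Let $x,x'$ correspond to $z,z'$, and put $\Sigma=z\cdot z'-Dz\cdot Dz'$. With $\Omega=\Omega(z,z')$ as in Lemma \ref{lin}, expansion gives
$$[x',x]=\Sigma+\Omega,\qquad[x,x']=\Sigma-\Omega.$$
Suppose that $z,z'$ are orthonormal. Then $|\Sigma|\le4s^2$. Also $\|x\|,\|x'\|\le1$ by \eqref{comp}, so $\Sigma^2-\Omega^2\ge-\nu^2$. Consequently $|\Omega|\le\nu+4s^2$.

Lemma \ref{lin} extends this bound to all pairs. Since $[x',x]-[x,x']=2\Omega$, it follows from \eqref{comp} that
$$s\le2\cdot100\cdot\tfrac98(\nu+4s^2)=225\nu+900s^2\le225\nu+\tfrac12s.$$

\emph{Step 2. There is an absolute $\nu_0>0$ such that $s>1/1800$ implies $\nu\ge\nu_0$.}

Let $\Pi$ be a plane through the origin. Choose a unit vector $v$ with $\Pi=\ker Jv$, and let $Px=x-[x,v]v$, a projection onto $\Pi$. For $u\in\Pi$ and $t>0$ put $\varphi(t)=\|u+tv\|$. Then $t=[u+tv,v]\le\varphi(t)$, and
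$$t\,\varphi(t)\varphi'(t)=[u+tv,v]\,[v,u+tv]\ge-\nu^2\varphi(t)^2.$$
Thus $t^{\nu^2}\varphi(t)$ is nondecreasing. For $0<\tau<1$ we obtain
$$\|u\|\le\varphi(\tau t)+\tau t\le(\tau^{-\nu^2}+\tau)\varphi(t).$$
Negative $t$ is handled by changing the sign of $u$. Hence
\begin{equation}\label{proj}
\|P\|\le\tau^{-\nu^2}+\tau,\qquad0<\tau<1.
\end{equation}

If the claim fails, there are norms on $\mathbb R^3$ satisfying \eqref{auer} with $s>1/1800$ and $\nu\to0$. A subsequence converges locally uniformly to a norm $N$. For each fixed $\Pi$, \eqref{proj} shows that the norms of the corresponding projections tend to $1$. A cluster point of these projections is a projection onto $\Pi$ of $N$-norm one. By Proposition \ref{cl}(ii), $N$ is Euclidean. By Proposition \ref{cl}(iii), the semi-inner products converge uniformly on bounded sets to its inner product. Then $s\to0$, a contradiction.

Since $s\le2$, we may take $K=\max\{450,2/\nu_0\}$.
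\end{proof}

\begin{remark} The last inequality fails in dimension two, because there are smooth strictly convex non-Euclidean planes with symmetric orthogonality {\rm\cite{day}}.
\end{remark}

From now on, $s=\max\{s(E_1),s(E_2)\}$ and $0<\theta<1$.

\begin{theorem}\label{main} There is an absolute constant $c_0>0$ for which the following hold.
\begin{enumerate}
\item[{\rm(i)}] If $\theta\big(1+8m(m+s)^2\big)<1$, then every instance of type $(\theta,m)$ on $E_1,E_2$ is convergent.
\item[{\rm(ii)}] If $\dim E_1,\dim E_2\ge3$, $m\le1$ and $\theta\big(1+c_0m(m+s)^2\big)>1$, then there is a divergent instance of type $(\theta,m)$ on $E_1,E_2$.
\end{enumerate}
\end{theorem}

\begin{proof} (i) We apply Lemma \ref{red}(i). If $m>\frac12$, the triangle inequality permits $V=\|\cdot\|$ and $L=1+2m\le1+8m^3$.

Let $m\le\frac12$. Normalize so that $\rho=m$ and $\|A\|\le1$, and put
$$V(x)^2=\|x\|^2+m\|Ax\|^2.$$
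By homogeneity, it suffices to consider $\|x\|=1$, $\|a\|\le1$ and $\|b\|\le\|Ax\|$. Put $w=b-Aa$ and $v=mA^+w$, so that $z=a+v$. Then $\|w\|\le2$, $\|v\|\le m\|w\|\le1$, $\|z\|\le2$ and $[a,v]=m[Aa,w]$. Lemma \ref{exp}, used once in each space, gives
\begin{align*}
\|z\|^2&\le\|a\|^2+2m[Aa,w]+m^2\|w\|^2+3sm\|w\|,\\
\|b\|^2&\ge\|Aa\|^2+2[Aa,w]+\|w\|^2-2s\|w\|.
\end{align*}
Eliminating $[Aa,w]$, we find
\begin{equation}\label{key}
\|z\|^2+m\|Aa\|^2\le\|a\|^2+m\|b\|^2+m\big(5s\|w\|-\tfrac12\|w\|^2\big).
\end{equation}
Also $\|Az\|^2-\|Aa\|^2\le3\|v\|\le3m\|w\|$. Therefore
\begin{align*}
V(z)^2&\le V(x)^2+m\big((5s+3m)\|w\|-\tfrac12\|w\|^2\big)\\
&\le V(x)^2+\tfrac{25}2m(m+s)^2.
\end{align*}
Since $V(x)\ge1$, we may take $L=1+\frac{25}4m(m+s)^2$.

\smallskip
(ii) We use three constructions. In the first two, $F,G,f,g$ are identity mappings and $\lambda=\gamma=1-\theta$. Thus $S_i=\theta Q_{C_1}$, $T_i=\theta Q_{C_2}$, and $\Phi_1=\Phi_2=:\Phi$.

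\smallskip
\emph{Construction A: asymmetry in $E_1$.} Let $u,v\in E_1$ be unit vectors with $[u,v][v,u]=-t<0$, and let $e\in E_2$ be a unit vector. Take
$$Ax=[x,v]e,\qquad\rho=m,\qquad C_1=\mathbb Ru,\qquad C_2=\{0\}.$$
Then $Q_{C_1}x=[x,u]u$ and $A^+e=v$. Hence
$$\Phi(x)=\theta[x,u]\big(u-m[u,v]v\big),\qquad[\Phi(x),u]=\theta(1+mt)[x,u].$$
Start from $x^0=y^0=u$. If $\theta(1+mt)>1$, then $[x^n,u]\to\infty$. So a divergent instance exists whenever $\theta(1+m\nu(E_1)^2)>1$.

\smallskip
\emph{Construction B: asymmetry in $E_2$.} Let $u,v\in E_2$ be unit vectors with $[v,u]=0$ and $[u,v]=2t>0$. Put $y=u-tv$, so that $1\le\|y\|\le\frac32$. For a unit vector $e\in E_1$ take
$$Ax=[x,e]y,\qquad\rho=m/\|y\|^2,\qquad C_1=E_1,\qquad C_2=\mathbb Ru.$$
Then $Q_{C_2}y=[y,u]u=u$ and $A^+w=[y,w]e$. Since $[y,u-y]=t[y,v]=t^2$,
$$\Phi(e)=\theta(1+\rho t^2)e,\qquad\rho t^2\ge m(2t)^2/9.$$
Starting from $x^0=y^0=e$, we get a divergent instance whenever $\theta(1+m\sigma(E_2)^2/9)>1$.

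By Theorem \ref{stab}, one of these two constructions gives a divergent instance whenever
\begin{equation}\label{AB}
\theta\Big(1+\frac{ms^2}{9K^2}\Big)>1.
\end{equation}

\smallskip
\emph{Construction C: nearly symmetric spaces.} Suppose that $s\le m/144$. Put $\rho=m/9$ and $t=\rho/4$, so that $s\le t/4$ and $t\le1/36$. Choose $u_1,u_2\in E_1$ and $v_1,v_2\in E_2$ with $[u_i,u_j]=[v_i,v_j]=\delta_{ij}$. Define
$$Ax=[x,u_1]v_1+[x,u_2](v_1+v_2).$$
Then $\|A\|\le3$ and $A^+v_2=u_2$. Take
$$a=u_1+tu_2,\qquad b=Aa+tv_2=(1+t)v_1+2tv_2.$$
Both vectors have norm between $1$ and $2$. The vector \eqref{z} satisfies
$$z-a=\rho tu_2,\qquad Az-b=t\big(\rho v_1-(1-\rho)v_2\big).$$
Exchanging the arguments in $[u_2,a]$, $[v_1,b]$ or $[v_2,b]$ changes the value by at most $2s$. Therefore
\begin{align*}
[z,a]-\|a\|^2&\ge\rho t(t-2s)\ge2t^3,\\
[Az,b]-\|b\|^2&\ge t\big(\rho(1+t)-2t(1-\rho)-2s\big)\ge\tfrac32t^2\ge2t^3.
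\end{align*}
Thus $\|z\|\ge L\|a\|$ and $\|Az\|\ge L\|b\|$ with $L=1+\frac12(m/36)^3$. Lemma \ref{red}(ii) gives a divergent instance whenever $\theta L>1$.

\smallskip
If $s>m/144$, then $m(m+s)^2\le145^2ms^2$ and we use \eqref{AB}. Otherwise $m(m+s)^2\le2m^3$ and we use Construction C. This proves (ii) with $c_0=\min\{(435K)^{-2},\,(4\cdot36^3)^{-1}\}$.
\end{proof}

Next we determine what remains of the improvement when the spaces are arbitrary. The two inequalities in \eqref{KF} can be replaced by one for their product, and this threshold is exact.

\begin{theorem}\label{univ} Let $\theta_1,\dots,\theta_4\in(0,1)$ and $m>0$, and define $k_1,k_2$ as in \eqref{KF}. Consider solvable problems in which $S_1,S_2,T_1,T_2$ have these Lipschitz bounds and $\rho\|A\|^2\le m$.
\begin{enumerate}
\item[{\rm(i)}] If $k_1k_2<1$, every such instance is convergent.
\item[{\rm(ii)}] If $k_1k_2>1$, there is a divergent one in which $E_1=E_2$ is a $2$-uniformly convex and $2$-uniformly smooth plane.
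\end{enumerate}
\end{theorem}

\begin{proof} (i) The triangle inequality gives $\|\Phi_1(y)-x^*\|\le k_1\|y-y^*\|$ and $\|\Phi_2(x)-y^*\|\le k_2\|x-x^*\|$, as in \cite{kf}. Step $n$ therefore multiplies $\sqrt{k_2}\|x^n-x^*\|+\sqrt{k_1}\|y^n-y^*\|$ by at most $1-\omega_n(1-\sqrt{k_1k_2})$.

(ii) For $j\in\mathbb N$, give $\mathbb R^2$ the norm
$$N_j(\xi)=\big(\|\xi\|_{2j}^2+j^{-1}\|\xi\|_2^2\big)^{1/2}.$$
Its square is strongly convex and has a Lipschitz gradient, so the norm is $2$-uniformly convex and $2$-uniformly smooth. As $j\to\infty$, $N_j$ tends to $\|\cdot\|_\infty$ and its dual norm tends to $\|\cdot\|_1$.

Let $u=(-1,1)$ and $v=(1,1)$, and let $\delta>0$ be small. Put
$$A\xi=\big((1-\delta)\xi_1+\delta\xi_2,\ \xi_2\big),\qquad S_i\xi=\frac{\theta_i\xi_2}{N_j(u)}u,\qquad T_i\xi=\frac{\theta_{i+2}\xi_2}{N_j(v)}v.$$
Since $|\xi_2|\le N_j(\xi)$, these mappings have the required Lipschitz bounds. They arise from \eqref{P} with $C_i=\mathbb R^2$, $\lambda=\gamma=1$, $F=I-S_1$, $G=I-S_2$, $f=I-T_1$ and $g=I-T_2$. Take $\rho=m/\|A\|^2$, which tends to $m$ as $j\to\infty$. By homogeneity,
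$$\Phi_i(\xi)=\xi_2z_i,\qquad z_i=\frac{\theta_iu}{N_j(u)}+\rho A^+\Big(\frac{\theta_{i+2}v}{N_j(v)}-\frac{\theta_iAu}{N_j(u)}\Big).$$

The argument of $A^+$ tends to $w=(\theta_{i+2}+(1-2\delta)\theta_i,\ \theta_{i+2}-\theta_i)$, and $w_1>|w_2|$ for small $\delta$. The function $\frac12\|\cdot\|_\infty^2$ is differentiable near $w$, with gradient $(w_1,0)$ at $w$. The operator $A^*$ sends this vector to $w_1(1-\delta,\delta)$. The function $\frac12\|\cdot\|_1^2$ is differentiable near the latter point, with gradient $w_1(1,1)$ there. Two applications of Proposition \ref{cl}(iii) show that the second coordinate $k_i'$ of $z_i$ tends to
$$\theta_i+mw_1=k_i-2m\delta\theta_i.$$

Choose $\delta$ and then $j$ so that $k_1',k_2'>0$ and $k_1'k_2'>1$. Start from $x^0=y^0=v$. Step $n$ multiplies the second coordinate of $\sqrt{k_2'}\,x^n+\sqrt{k_1'}\,y^n$ by $1+\omega_n(\sqrt{k_1'k_2'}-1)$, so this coordinate tends to infinity.
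\end{proof}

At the other extreme, $s=0$, the threshold has a closed form.

\begin{theorem}\label{hil} Let $E_1,E_2$ be Hilbert spaces of dimension at least two, and put
$$L(m)=\begin{cases}\sqrt{1+\dfrac{m^3}{16-12m}},&0<m\le\frac87,\\[3mm]2m-1,&m\ge\frac87.\end{cases}$$
If $\theta L(m)<1$, every instance of type $(\theta,m)$ is convergent. If $\theta L(m)>1$, there is a divergent one.
\end{theorem}

\begin{proof} Normalize so that $\rho=1$, and put $M=A^*A$. Then $0\le M\le mI$ and $z=(I-M)a+A^*b$. For $r>0$ let $V(x)^2=\|x\|^2+\|Ax\|^2/r$. Consider the row operator
$$R=(I+M/r)^{1/2}\big(I-M,\ \sqrt r\,A^*\big):E_1\oplus E_2\to E_1.$$
We have $V(z)=\|R(a,b/\sqrt r)\|$ and $RR^*=p(M)$, where
$$p(\mu)=\Big(1+\frac\mu r\Big)\big((1-\mu)^2+r\mu\big)=1+\frac{\mu(1-r-\mu)^2}r.$$
So Lemma \ref{red}(i) applies with $L^2=\max_{[0,m]}p$.

If $m\le\frac87$, take $r=1-\frac34m$. The maximum is attained at both $\mu=m/4$ and $\mu=m$, and it equals $L(m)^2$. If $m\ge\frac87$, take $r=m-1$. The function $\mu(2-m-\mu)^2$ has the value $4m(m-1)^2$ at $\mu=m$. Its only interior local maximum, present when $m<2$, has the value $4(2-m)^3/27$. These two values agree at $m=\frac87$, after which the first increases and the second decreases. Hence $\max p=(2m-1)^2$. This proves convergence.

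For divergence, it suffices to work in subspaces of dimension at most two and extend $A$ by zero. If $m\ge\frac87$, take the one-dimensional data $A=\sqrt m$, $a=-1$, $b=\sqrt m$. Then $z=2m-1$, and Lemma \ref{red}(ii) applies.

If $m<\frac87$, let $r=1-\frac34m$, $\mu_1=m/4$, $\mu_2=m$ and $L=L(m)$. Take $A=\operatorname{diag}(\sqrt{\mu_1},\sqrt{\mu_2})$. For $t\in\mathbb R^2$ put
$$a_i=(1-\mu_i)t_i,\qquad b_i=r\sqrt{\mu_i}\,t_i,\qquad q_i=(1-\mu_i)^2+r\mu_i.$$
Then $z_i=q_it_i$. Since $(1+\mu_i/r)q_i=L^2$ for both $i$, we have
\begin{align}
\|z\|^2+\|Az\|^2/r&=L^2\big(\|a\|^2+\|b\|^2/r\big),\label{h1}\\
\|z\|^2-L^2\|a\|^2&=\sum_{i=1}^2\frac{q_i\mu_i}r\big(r^2-(1-\mu_i)^2\big)t_i^2.\label{h2}
\end{align}
The two coefficients in \eqref{h2} have opposite signs, because $|1-m|<r<1-m/4$. Choose $t\ne0$ so that \eqref{h2} vanishes. Then $\|z\|=L\|a\|$, and \eqref{h1} gives $\|Az\|=L\|b\|\ne0$. Lemma \ref{red}(ii) completes the proof.
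\end{proof}

As $\theta\to1$, the critical $m$ in Hilbert spaces is therefore asymptotic to $(32(1-\theta))^{1/3}$. For $\theta=0.99$ it is about $0.57$, whereas \eqref{KF} allows about $0.005$.

\begin{remark} In $\mathbb R^2$, Theorem \ref{hil} remains exact when $\theta$ is computed from \eqref{th}, as in {\rm\cite[Corollary 3.1]{kf}}. Our examples have $\|z\|=L\|a\|$ and $\|Az\|=L\|b\|$, so the operators $S,T$ in Lemma \ref{red}(ii) may be replaced by $\theta$ times rotations. For a rotation $U$ through the angle $\phi$, the mapping $I-\theta U$ has $\alpha=1-\theta\cos\phi$ and $\beta^2=1-2\theta\cos\phi+\theta^2$. Hence $1-2\alpha+\beta^2=\theta^2$.
\end{remark}

We finish with three consequences. The first restates Theorem \ref{main} as a bound on the step.

\begin{corollary} Let $\dim E_1,\dim E_2\ge3$ and $\frac12\le\theta<1$. The supremum of those $m\le1$ for which all instances of type $(\theta,m)$ are convergent lies between two absolute positive multiples of
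$$\min\Big\{(1-\theta)^{1/3},\ \frac{1-\theta}{s^2}\Big\},$$
where the second entry is $+\infty$ if $s=0$. For $E_1=E_2=l^p$ or $L^p[0,1]$, one may replace $s$ by $|p-2|/p$, uniformly in $1<p<\infty$.
\end{corollary}

\begin{proof} Use Theorem \ref{main} and Example \ref{ex}, together with $1-\theta\le\theta^{-1}-1\le2(1-\theta)$ and $m^3+ms^2\le m(m+s)^2\le2(m^3+ms^2)$.
\end{proof}

The second concerns the condition of \cite{kf} with the particular bounds \eqref{th}. We say that this condition \emph{cannot be relaxed by the factor $\kappa$} if some problem satisfies it with step $\rho/\kappa$ and is divergent with step $\rho$.

\begin{corollary}\label{lit} Consider $2$-uniformly convex and $2$-uniformly smooth spaces.
\begin{enumerate}
\item[{\rm(i)}] For every $\kappa>1$ there is such a plane $E_1$ for which, with $E_2=\mathbb R$, condition {\rm(3.1)} of {\rm\cite{kf}} cannot be relaxed by the factor $\kappa$.
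\item[{\rm(ii)}] On any two such spaces of dimension at least three, not both Hilbert, it cannot be relaxed by the factor $54K^2/s^2$.
\end{enumerate}
\end{corollary}

\begin{proof} (i) Use Construction A in $(\mathbb R^2,N_j)$, with $u,v$ the normalizations of $(1,1-\delta)$ and $(\delta-1,1)$. By Proposition \ref{cl}(iii), $t=-[u,v][v,u]$ tends to $(1-\delta)^2$ as $j\to\infty$. Fix $\delta$ and $j$ with $\kappa t>1$.

Since $C_2=\{0\}$, we may take $\gamma=1$ without changing the iteration. Then \eqref{th} gives $\theta_3=\theta_4=0$, and $\theta_1=\theta_2=1-\lambda+O(\lambda^2)$ as $\lambda\to0$. So \eqref{KF} holds for $m<\lambda+O(\lambda^2)$. The instance is divergent for $m>\lambda/((1-\lambda)t)$. The ratio of the second bound to the first tends to $1/t<\kappa$.

(ii) In Constructions A and B, all four bounds \eqref{th} equal $1-\lambda+O(\lambda^2)$. For small $\lambda$, condition \eqref{KF} therefore holds with $m=\lambda/3$. On the other hand, \eqref{AB} holds with $\theta=1-\lambda$ and $m=18K^2\lambda/s^2$.
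\end{proof}

The third shows that the order of evaluation in Algorithm 2.2 removes the cubic term, while the term $ms^2$ remains.

\begin{corollary} Let $0<m\le\frac12$. Consider Algorithm 2.2 for solvable problems in which $S$ is $\theta$-Lipschitz, $T$ is nonexpansive and $\rho\|A\|^2\le m$. If $\theta(1+8ms^2)<1$, it always converges strongly to the solution. If $\dim E_1,\dim E_2\ge3$ and \eqref{AB} holds, its iterates can be unbounded.
\end{corollary}

\begin{proof} Put $a=x^n-x^*$ and $b=TAx^n-Ax^*$, so that $\|b\|\le\|Aa\|$. After normalization, \eqref{key} gives $\|z\|^2\le(1+\frac{25}2ms^2)\|a\|^2$. Since $\|x^{n+1}-x^*\|\le\theta\|z\|$, convergence follows.

For the second assertion, take $S=\theta Q_{C_1}$ and $T=Q_{C_2}$ in Constructions A and B. One step sends $u$ to $\theta(1+mt)u$ in the former, and $e$ to $\theta(1+\rho t^2)e$ in the latter. These are the factors that led to \eqref{AB}.
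\end{proof}

\begin{remark} The constants $K$ and $c_0$ are not explicit, because Step 2 in the proof of Theorem \ref{stab} uses compactness. We have not determined the best $K$, nor the order of the threshold when one of the spaces is a non-Euclidean plane with symmetric orthogonality.
\end{remark}

\begin{thebibliography}{99}
\bibitem{bir} G. Birkhoff, Orthogonality in linear metric spaces, Duke Math. J. 1 (1935), 169--172.
\bibitem{bla} W. Blaschke, Kreis und Kugel, Veit, Leipzig, 1916.
\bibitem{cgr} Y. Censor, A. Gibali and S. Reich, Algorithms for the split variational inequality problem, Numer. Algorithms 59 (2012), 301--323.
\bibitem{cw} J. Chmieli\'nski and P. W\'ojcik, Approximate symmetry of Birkhoff orthogonality, J. Math. Anal. Appl. 461 (2018), 625--640.
\bibitem{day} M.M. Day, Some characterizations of inner-product spaces, Trans. Amer. Math. Soc. 62 (1947), 320--337.
\bibitem{doyle} J. Doyle, Analysis of feedback systems with structured uncertainties, IEE Proc. D 129 (1982), 242--250.
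\bibitem{fr} S. Fitzpatrick and B. Reznick, Skewness in Banach spaces, Trans. Amer. Math. Soc. 275 (1983), 587--597.
\bibitem{giles} J.R. Giles, Classes of semi-inner-product spaces, Trans. Amer. Math. Soc. 129 (1967), 436--446.
\bibitem{gru} P.M. Gruber, Stability of Blaschke's characterization of ellipsoids and Radon norms, Discrete Comput. Geom. 17 (1997), 411--427.
\bibitem{james} R.C. James, Inner products in normed linear spaces, Bull. Amer. Math. Soc. 53 (1947), 559--564.
\bibitem{kak} S. Kakutani, Some characterizations of Euclidean space, Japan. J. Math. 16 (1939), 93--97.
\bibitem{kf} K.R. Kazmi and M. Furkan, System of split variational inequality problems in semi-inner product spaces, arXiv:1701.05304 (2017).
\bibitem{lumer} G. Lumer, Semi-inner-product spaces, Trans. Amer. Math. Soc. 100 (1961), 29--43.
\bibitem{minty} G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341--346.
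\bibitem{pap} E. Pap and R. Pavlovi\'c, Adjoint theorem on semi-inner product spaces of type $(p)$, Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. 25 (1995), 39--46.
\bibitem{rock} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
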